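\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Last-iterate bounds for SGD with and without replacement from polylogarithmically many random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness stochastic gradient descent (SGD) needs on an average of $n$ convex, $\beta$-smooth losses. We construct a data-independent sampling rule that generates all $T$ indices from $\cO(\log^4(nT))$ random bits. Under this rule, the last iterate of SGD with a suitable constant stepsize has error $\widetilde\cO(1/T+\sigma_\ast/\sqrt T)$ in every dimension, where $\sigma_\ast$ is the noise level at a minimizer. Up to logarithmic factors, this is the rate of fully random sampling, which reads about $T\log n$ bits. The rule can sample with replacement, sample without replacement, or produce a permutation in every epoch. By contrast, drawing the order from a typical table of exponentially many permutations gives a worst-case error of at least order $n^{-1/2}$ after one pass, even when $\sigma_\ast=0$.
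\end{abstract}

\section{Introduction}
Given convex, $\beta$-smooth functions $f(\,\cdot\,;i):\R^d\to\R$, $i\in[n]$, we minimize
\[
F(x):=\frac1n\sum_{i=1}^n f(x;i)
\]
by stochastic gradient descent (SGD) with a constant stepsize,
\begin{equation}\label{eq:sgd}
x_t=x_{t-1}-\eta\nabla f(x_{t-1};z_t),\qquad t=1,\dots,T.
\end{equation}
A \emph{sampling rule} is a law for $(z_1,\dots,z_T)$ that is fixed before the losses are. The standard rules are uniform sampling with replacement (WR) and without replacement (WOR). For both, \citet{ZZ} prove that the last iterate has error $\cO((\log T)^3/(T\log\log T))$ when the losses share a minimizer.

Both rules read about $T\log n$ random bits. Part of the analysis of \citet{ZZ} needs far fewer: their gradient estimate holds on any sample space that is invariant under cyclic shifts, and such a space can have only $T$ points. Their bound on the loss, however, uses that the next index is uniform among the available ones, given the past. This suggests asking how small the sample space of SGD can be if the bound on the loss is to survive.

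There is a clear obstacle. With a short seed, almost every index is determined by the earlier ones. In high dimension the iterate can store the earlier indices, so the gradients can be badly biased. We show that a seed of polylogarithmic length is nevertheless enough, with no dependence on $d$ and no change to the update~\eqref{eq:sgd}.

\subsection{Summary of contributions}
Theorem~\ref{thm:main} gives an explicit rule that reads $\cO(\log^4(nT))$ bits and attains the rate $\widetilde\cO(\beta R^2/T+\sigma_\ast R/\sqrt T)$, where $R$ is the initial distance to a minimizer. One construction covers WR sampling, WOR sampling and reshuffling over many epochs. Theorem~\ref{thm:lower} shows that a random choice of generator fails even with a seed of linear length, and that $\Omega(\log n)$ bits are necessary for one pass. The price of the short seed is that the horizon must be known and $\eta\beta$ must be at most an inverse power of $\log(nT)$.

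The construction starts from a fractional schedule, in which every loss has equal weight at every time, and rounds it in polylogarithmically many moves. The analysis rests on three properties. First, each move takes its signs from Walsh functions, whose small partial sums limit the correlation between an iterate and the sign it is about to meet. Second, a move changes each weight by at most one half, which keeps the runs for different signs close. Third, a geometrically shrinking reserve is left unrounded at every stage. The reserve controls how much the randomness of that stage can increase $F$.

\subsection{Related work}
\noindent{\bf Last-iterate SGD bounds.} For WR sampling, near-optimal bounds were proved for stepsizes of order $1/(\beta\log T)$ by \citet{Attia} and \citet{Garrigos}, and for all $\eta<2/\beta$ by \citet{SK}. \citet{ZZ} save a factor $\log\log T$ and include WOR sampling. For consistent least squares the rate is $\cO(1/T)$ \citep{DD}. We use the suffix averages of \citet{SZ}. Like \citet{HRS}, \citet{SK} and \citet{ZZ}, we track the distance between coupled trajectories.

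\medskip\noindent{\bf Random reshuffling and other orders.} \citet{Liu} bounds averaged iterates under random reshuffling with large stepsizes. \citet{CZ} and \citet{LGH} bound the last iterate under logarithmic stepsize restrictions. These results use a fresh uniform permutation in every epoch. Sampling along a Markov chain \citep{Duchi} can lower the cost to $\cO(1)$ bits per step on an expander, which is still linear in $T$. Orders built from observed gradients \citep{GraB} depend on the losses. We know of no earlier sampling rule with $o(T)$ random bits and a dimension-free $\widetilde\cO(1/T)$ bound for smooth convex interpolation.

\medskip\noindent{\bf Pseudorandomness.} The generator of \citet{Nisan} applies to a discretization of SGD, but its seed is longer than the memory of the algorithm and so grows with $d$. For permutation branching programs of unbounded width, \citet{HPV} found that an explicit generator can work where a random one fails. Our results show the same phenomenon for SGD. Our rounding combines the pairwise transfers of \citet{DT} and \citet{Srin} with the polarizing walks of \citet{CHHL}. Fixing the variables in stages goes back to \citet{AW}. The new part is the analysis of SGD under such a rounding.

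\section{Main results}
\subsection{Problem setup}
The norm is Euclidean. Each $f(\,\cdot\,;i)$ is convex with a $\beta$-Lipschitz gradient, $F$ has a minimizer $x^\ast$, and $x_0$ is deterministic. We write
\[
R:=\|x_0-x^\ast\|,\qquad \cG(x):=\frac1n\sum_{i=1}^n\|\nabla f(x;i)\|^2,\qquad \sigma_\ast^2:=\cG(x^\ast).
\]
Interpolation means $\sigma_\ast=0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and
\[
m:=\lceil\log_2(2nT)\rceil .
\]
Let $q$ be a common divisor of $n$ and $T$. A sequence in $[n]^T$ is \emph{$q$-distinct} if none of its $T/q$ consecutive blocks of length $q$ contains a repeated index. The case $q=1$ imposes no constraint, as in WR sampling. The case $q=T$ is WOR sampling within one pass. If $q=n$, every epoch is a permutation.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $q$ divide both $n$ and $T$. There is a map from $\{0,1\}^\kappa$ to the $q$-distinct sequences in $[n]^T$, with $\kappa\le Cm^4$, that depends only on $n,T,q$, is computable in time polynomial in $nT$, and has the following property. For every $d$, every problem as above and every stepsize $0<\eta\le c/(\beta m^6)$, SGD along the image of a uniform seed satisfies
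\begin{equation}\label{eq:main}
\E[F(x_T)-F(x^\ast)]\le C\left[\frac{R^2}{\eta T}+m^6\eta\sigma_\ast^2\right].
\end{equation}
If $q=1$, the same bound holds for $\frac1T\sum_{t=1}^T\E[F(x_t)-F(x^\ast)]$.
\end{theorem}

The choice $\eta=\min\{c/(\beta m^6),\,R/(m^3\sigma_\ast\sqrt T)\}$ gives the announced rate.

\begin{corollary}\label{cor:rate}
Under the sampling rule of Theorem~\ref{thm:main} and with this stepsize,
\[
\E[F(x_T)-F(x^\ast)]\le C\left[\frac{m^6\beta R^2}{T}+\frac{m^3\sigma_\ast R}{\sqrt T}\right].
\]
In particular, under interpolation, one pass along a permutation generated from $\cO(\log^4 n)$ bits has expected error $\cO(\beta R^2\log^6 n/n)$.
\end{corollary}

The natural model of a seeded shuffle assigns an independent uniform permutation to each seed. The next theorem shows that such a shuffle is polynomially worse.

\begin{theorem}\label{thm:lower}
Let $T=n$ be a multiple of $4$. All problems below satisfy $\beta=R=1$ and $\sigma_\ast=0$.
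\begin{enumerate}
\item[(i)] Draw a table of $2^\kappa$ independent uniform permutations of $[n]$, where $\kappa\le cn$. With probability at least $1-Ce^{-cn}$, for every $\eta\in(0,2)$ there is a problem on which every permutation in the table gives $F(x_n)-F(x^\ast)\ge c/\sqrt n$.
\item[(ii)] For every rule that generates a permutation from $\kappa$ bits and every $\eta\in(0,2)$, there is a problem with $\E[F(x_n)-F(x^\ast)]\ge c\,2^{-\kappa}/\sqrt n$.
\end{enumerate}
\end{theorem}

Thus the shortest seed that gives the rate $\widetilde\cO(1/n)$ after one pass has length between $\Omega(\log n)$ and $\cO(\log^4n)$.

Section~\ref{sec:rule} constructs the sampling rule, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open.

\section{The sampling rule}\label{sec:rule}
\subsection{Preliminaries}
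Subtracting a constant from the losses, we assume $F(x^\ast)=0$. For a convex, $\beta$-smooth function $h$, let $D_h(y,x):=h(y)-h(x)-\ip{\nabla h(x),y-x}$. We use the standard inequalities \citep[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:breg}
\frac1{2\beta}\|\nabla h(y)-\nabla h(x)\|^2\le D_h(y,x)\le\frac\beta2\|y-x\|^2 .
\end{equation}
They imply that $x\mapsto x-\eta\nabla h(x)$ is nonexpansive for $\eta\le2/\beta$, and that
\begin{equation}\label{eq:self}
\cG(x)\le4\beta F(x)+2\sigma_\ast^2,\qquad F(y)\le2F(x)+\beta\|y-x\|^2 .
\end{equation}

Identify the integers $0\le s<2^{5m}$ with $\mathbb F_2^{5m}$ through their binary digits. Let $\mathcal A$ be the group of affine functions $\mathbb F_2^{5m}\to\mathbb F_2$. A uniform element of $\mathcal A$ costs $5m+1$ bits. The following lemma is a form of the classical logarithmic bound on the Walsh--Dirichlet kernel \citep{Fine}.

\begin{lemma}\label{lem:walsh}
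Let $N\le2^{5m}$. For each $a\in\mathcal A$, let $e_0(a)=0,e_1(a),\dots,e_N(a)$ be nonnegative numbers with $\sum_s(e_{s+1}(a)-e_s(a))_+\le B$. Then, for uniform $a\in\mathcal A$,
\[
\Big|\E_a\sum_{s<N}(-1)^{a(s)}e_s(a)\Big|\le4(5m+1)B .
\]
\end{lemma}
\begin{proof}
Put $L(a):=\max_{s\le N}|\sum_{u<s}(-1)^{a(u)}|$. An interval $[0,s)$ is a union of aligned dyadic intervals, at most one of each length $2^j$ with $0\le j\le5m$. The sum over such an interval vanishes unless $a$ does not depend on the lowest $j$ digits. That event has probability $2^{-j}$, so $\E_aL(a)\le5m+1$.

The sequence $e_s(a)$ is nonnegative and starts at $0$, so its total variation is at most $2B$. Summation by parts gives
\[
\Big|\sum_{s<N}(-1)^{a(s)}e_s(a)\Big|=\Big|\sum_{s<N}(e_{s+1}(a)-e_s(a))\sum_{s<u<N}(-1)^{a(u)}\Big|\le4BL(a).\qedhere
\]
\end{proof}

\subsection{The fractional schedule}
Let
\[
J:=\lceil\log_2T\rceil,\qquad S:=2^{3m},\qquad T_l:=\lceil2^{-l}T\rceil\quad(0\le l\le J).
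\]
We divide time into $TS$ \emph{ticks} and let $I_l$ be the set of the last $T_lS$ ticks. Define the \emph{reserve}
\[
r_l(\tau):=\begin{cases}1,&\tau\in I_l,\\2^{-l},&\tau\notin I_l,\end{cases}\qquad(0\le l\le J),\qquad r_{J+1}:=0 .
\]
Then $1=r_0\ge r_1\ge\dots\ge r_{J+1}$, and
\begin{equation}\label{eq:Tl}
2^{-l}T\le T_l\le2^{1-l}T,\qquad T_{l+1}\ge T_l/2,\qquad T_J=1,\qquad \frac1S\sum_\tau r_l(\tau)\le2T_l .
\end{equation}

A \emph{ticket} is a triple $(\tau,i,l)$ consisting of a tick, an index $i\in[n]$ and a \emph{level} $0\le l\le J$. Its initial weight is
\[
\frac{r_l(\tau)-r_{l+1}(\tau)}{nS}.
\]
Discard the tickets of weight zero, and number the others $s=0,\dots,N-1$ in lexicographic order. Note that $N\le TSn(J+1)\le2^{5m}$. Two facts follow from the definition.
\begin{enumerate}
\item[(T1)] The tickets with tick $\tau$, index $i$ and level at least $l$ have total initial weight $r_l(\tau)/(nS)$.
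\item[(T2)] Every ticket whose tick lies in $I_l$ has level at least $l$.
\end{enumerate}
Split the ticks into consecutive \emph{windows} of length $qS$, and split $[n]$ into $q$ \emph{strata} of size $n/q$. A \emph{group} consists of all tickets with a given window and a given stratum. There are $T$ groups, each of total weight $1$.

\subsection{Rounding}
We now move the whole weight of each group onto one of its tickets. This is done in \emph{stages} $l=0,\dots,J$. In stage $l$, each group holds a knockout tournament among its tickets of level $l$ and its survivor from the earlier stages, if it has one. Tickets of higher level are not touched.

A tournament has $5m$ rounds. In each round, the remaining contestants of each group are paired in increasing order, with at most one left out. Each pair plays a \emph{duel}. All duels of a round, in all groups, are played simultaneously, through $250m$ soft moves followed by one closing move. Consider a duel between tickets $s<s'$ with current weights $p,p'$.
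\begin{itemize}
\item In a \emph{soft move}, fresh independent uniform functions $\chi,\chi'\in\mathcal A$ are drawn. They are shared by all duels. The weights become
\[
p+\tfrac\epsilon2\min\{p,p'\}\quad\text{and}\quad p'-\tfrac\epsilon2\min\{p,p'\},\qquad \epsilon:=(-1)^{\chi(s)+\chi'(s')}.
\]
\item In the \emph{closing move}, the heavier ticket takes the weight $p+p'$, with ties going to $s$. The other ticket gets weight $0$ and is eliminated.
\end{itemize}
After stage $J$, each group has one ticket of weight $1$. The output $z_1,\dots,z_T$ lists the indices of these tickets in ticket order.

For the analysis we use an \emph{ideal process}. It differs only in the closing moves, where $s$ wins with probability $p/(p+p')$, using independent randomness.

\begin{lemma}\label{lem:round}
The sampling rule reads $\cO(m^4)$ bits, runs in time polynomial in $nT$, and outputs a $q$-distinct sequence. In the ideal process, the weight of every ticket is a martingale, and the expected sum of the absolute weight changes over all closing moves is at most $4\cdot2^{-5m}$. The two processes can be coupled so that their outputs differ with probability at most $2^{-5m}$.
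\end{lemma}
\begin{proof}
There are $\cO(m^3)$ moves. Each reads $\cO(m)$ bits and updates at most $2^{5m}$ rational weights. Each window has one winning ticket in each stratum, so the output is $q$-distinct. Every move of the ideal process changes a weight by an amount of conditional mean zero.

For a duel, put $\rho:=\min\{p,p'\}/(p+p')$. A soft move multiplies the smaller weight by $1/2$ or $3/2$ with equal probability. It therefore multiplies $\E\sqrt\rho$ by at most $(\sqrt{1/2}+\sqrt{3/2})/2<0.97$. At the closing move we thus have $\E\rho\le0.97^{250m}\le2^{-10m}$.

Given the past, an ideal closing move disagrees with the deterministic one with probability $\rho$. It changes each of the two weights by $2pp'/(p+p')\le2\rho$ in expected absolute value. There are fewer than $2^{5m}$ duels, since each eliminates a ticket. Summing over them proves the remaining claims.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}
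We work with the ideal process until the end of Section~\ref{sec:proof}. We assume $\eta\beta m^6\le c$ for a sufficiently small $c\le1/4$.

\subsection{Preliminary estimates}
Number the moves $k=0,\dots,K-1$. Let $k_l$ be the first move of stage $l$, and put $k_{J+1}:=K$. Let $\cF_k$ be generated by the randomness used before move $k$, and write $\E_k:=\E[\,\cdot\mid\cF_k]$. Denote the weight of ticket $s$ before move $k$ by $p_s^k$, and its final weight by $b_s:=p_s^K\in\{0,1\}$. Then $p_s^k=\E_kb_s$.

For the ticket $s=(\tau,i,l)$, let $h_s:=f(\,\cdot\,;i)$. SGD can be written as
\[
X_0=x_0,\qquad X_{s+1}=X_s-\eta b_sg_s,\qquad g_s:=\nabla h_s(X_s),\qquad X_N=x_T .
\]
Let $U_\tau$ be the state just before the first ticket of tick $\tau$. We study the conditional means
\[
Y_s^k:=\E_kX_s,\qquad \gamma_s^k:=\nabla h_s(Y_s^k),\qquad \Phi_l(\tau):=\E F(\E_{k_l}U_\tau).
\]
By Jensen's inequality, $\Phi_l(\tau)$ is nondecreasing in $l$, and $\Phi_{J+1}(\tau)=\E F(U_\tau)$. Writing $\avg_I$ for the average over $\tau\in I$, set
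\begin{equation}\label{eq:Q}
\begin{gathered}
M_l:=\avg_{I_l}\Phi_l,\qquad W:=\avg_{I_0}\Phi_{J+1},\qquad M:=\max\{W,M_0,\dots,M_J\},\\
Q:=\beta M+\sigma_\ast^2+\frac{R^2}{m^6\eta^2T}.
\end{gathered}
\end{equation}
All errors will be bounded in terms of $Q$. The resulting inequality for $M$ is solved in Section~\ref{sec:proof}.

We begin with crude bounds. We have $\|\nabla f(x^\ast;i)\|\le\sqrt n\sigma_\ast$, and exactly $T$ steps are taken. By nonexpansiveness, all states lie in the ball of radius $R_1:=R+\eta T\sqrt n\sigma_\ast$ around $x^\ast$, and so do their conditional means. Put $\Gamma:=2R_1/\eta$. This ball has diameter $\eta\Gamma$. On it, all component gradients have norm at most $\beta R_1+\sqrt n\sigma_\ast\le\Gamma$, and $F\le\eta\Gamma^2$. Moreover,
\begin{equation}\label{eq:crude}
\Gamma^2\le8(m^6T+nT^2)Q\le CSQ .
\end{equation}

\begin{lemma}\label{lem:tick}
Let $\cT(\tau,l)$ be the set of tickets with tick $\tau$ and level at least $l$. For all $\tau$, $l$ and $j$,
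\begin{equation}\label{eq:tick}
\Big|\sum_{s\in\cT(\tau,l)}p_s^0\,\E h_s(Y_s^{k_j})-\frac{r_l(\tau)}S\Phi_j(\tau)\Big|\le C\eta Q\,\frac{r_l(\tau)}S .
\end{equation}
Furthermore, for $0\le l\le J$,
\begin{equation}\label{eq:P}
P_l:=\sum_\tau\sum_{s\in\cT(\tau,l)}p_s^0\,\E\|\gamma_s^{k_l}\|^2\le CT_lQ .
\end{equation}
\end{lemma}
\begin{proof}
The expected number of winning tickets in a tick is $1/S$. Hence $\E\|Y_s^k-\E_kU_\tau\|\le\eta\Gamma/S$ whenever $s$ has tick $\tau$. By~\eqref{eq:crude}, replacing $Y_s^k$ with $\E_kU_\tau$ changes $\E h_s$ by at most $\eta\Gamma^2/S\le C\eta Q$. It changes $\E\|\nabla h_s\|^2$ by at most $2\eta\beta\Gamma^2/S\le CQ$. Now (T1) gives~\eqref{eq:tick}. Together with~\eqref{eq:self} and~\eqref{eq:Tl}, it also gives
\[
P_l\le\frac CS\sum_\tau r_l(\tau)\big(\beta\Phi_l(\tau)+Q\big)\le C\big(\beta T_lM_l+\beta2^{-l}TW+T_lQ\big)\le CT_lQ .\qedhere
\]
\end{proof}

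For a ticket $s$ and a move $k$, define
\begin{align*}
\psi_s^k&:=\E\big[p_s^k\,h_s(Y_s^k)\big],\\
d_s^k&:=\E\big[p_s^{k+1}D_{h_s}(Y_s^{k+1},Y_s^k)\big]\ \ge 0,\\
\lambda_s^k&:=\E\big|\ip{\gamma_s^k,\ \E_k[(p_s^{k+1}-p_s^k)(Y_s^{k+1}-Y_s^k)]}\big| .
\end{align*}
The number $\lambda_s^k$ measures the bias that move $k$ creates at ticket $s$. Expand $h_s(Y_s^{k+1})$ around $Y_s^k$ and use that $p_s^k$ and $Y_s^k$ are martingales. This gives $\psi_s^{k+1}-\psi_s^k\ge d_s^k-\lambda_s^k$. Since $\psi_s^K=\E[b_sh_s(X_s)]$, we obtain
\begin{equation}\label{eq:psi}
\psi_s^k-\E[b_sh_s(X_s)]\le\sum_{j\ge k}(\lambda_s^j-d_s^j).
\end{equation}
We also need the sums
\begin{align*}
\Lambda_k&:=\sum_{j\ge k}\sum_s\lambda_s^j, &
V_k&:=\sum_s\E\big[p_s^k(1-p_s^k)\|\gamma_s^k\|^2\big],\\
H_k&:=\sum_s\E\big[b_s\|g_s-\gamma_s^k\|^2\big], &
B_k&:=\Lambda_k+\eta V_k .
\end{align*}
We write $V_{k,s}$ and $H_{k,s}$ for the summands of $V_k$ and $H_k$. The identity $b_sg_s-p_s^k\gamma_s^k=b_s(g_s-\gamma_s^k)+(b_s-p_s^k)\gamma_s^k$ implies
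\begin{equation}\label{eq:second}
\E\|b_sg_s-p_s^k\gamma_s^k\|^2\le2H_{k,s}+2V_{k,s}.
\end{equation}

\begin{lemma}\label{lem:var}
For every move $k$,
\[
\max_{0\le s\le N}\E\|X_s-Y_s^k\|^2\le2\eta B_k,\qquad \sum_{j\ge k}\sum_sd_s^j\le B_k,\qquad H_k\le4\beta B_k .
\]
\end{lemma}
\begin{proof}
Let $v_s:=\E\|X_s-Y_s^k\|^2$, so that $v_0=0$. The point $Y_s^k-\eta p_s^k\gamma_s^k$ is $\cF_k$-measurable, and $\E_k(X_s-Y_s^k)=0$. Therefore
\begin{align*}
v_{s+1}&\le\E\|X_{s+1}-Y_s^k+\eta p_s^k\gamma_s^k\|^2\\
&=v_s+2\eta\,\E\ip{b_sg_s,Y_s^k-X_s}+\eta^2\E\|b_sg_s-p_s^k\gamma_s^k\|^2 .
\end{align*}
By~\eqref{eq:breg},
\[
\E\ip{b_sg_s,Y_s^k-X_s}\le\psi_s^k-\E[b_sh_s(X_s)]-\frac{H_{k,s}}{2\beta}.
\]
Using~\eqref{eq:psi}, \eqref{eq:second} and $\eta\beta\le1/4$, we get
\[
v_{s+1}-v_s+2\eta\sum_{j\ge k}d_s^j+\frac\eta{2\beta}H_{k,s}\le2\eta\sum_{j\ge k}\lambda_s^j+2\eta^2V_{k,s}.
\]
Summing over initial segments of the tickets proves all three bounds.
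\end{proof}

\subsection{Bias estimate}
The next lemma takes the place of independence between the iterate and the next sample.

\begin{lemma}\label{lem:bias}
For every soft move $k$,
\[
\sum_s\lambda_s^k\le C\sqrt{m\eta V_kB_k}.
\]
The sum of $\lambda_s^k$ over all tickets and all closing moves is at most $C\eta Q$.
\end{lemma}
\begin{proof}
We always have $\lambda_s^k\le\eta\Gamma^2\,\E|p_s^{k+1}-p_s^k|$. The second claim follows from Lemma~\ref{lem:round} and~\eqref{eq:crude}.

Let $k$ be a soft move with functions $\chi,\chi'$. We first show that
\begin{equation}\label{eq:zeta}
\sum_s\E\|\zeta_s\|^2\le Cm\eta B_k,\qquad\text{where}\quad\zeta_s:=\E\big[(-1)^{\chi(s)}X_s\mid\cF_k,\chi'\big].
\end{equation}
Fix $a\in\mathcal A$ and run a second copy of the process, marked with tildes. It shares $\cF_k$ and $\chi'$ with the first copy, uses $\chi+a$ in place of $\chi$, and uses independent randomness after move $k$. The two copies are exchangeable, and they are conditionally independent given $\cF_{k+1}$. Put
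\[
e_s(a):=\E\|X_s-\widetilde X_s\|^2=2\E\|X_s\|^2-2\E\ip{Y_s^{k+1},\widetilde Y_s^{k+1}} .
\]
For uniform $a$, the functions $\chi$ and $\chi+a$ are independent. Since $(-1)^{a(s)}=(-1)^{\chi(s)}(-1)^{(\chi+a)(s)}$, it follows that
\begin{equation}\label{eq:fourier}
\E_a\big[(-1)^{a(s)}e_s(a)\big]=-2\E\|\zeta_s\|^2 .
\end{equation}

We now bound the increments of $e_s(a)$ for fixed $a$. By exchangeability and~\eqref{eq:second},
\begin{equation}\label{eq:incr}
e_{s+1}(a)-e_s(a)\le4\eta\,\E\ip{b_sg_s,\widetilde X_s-X_s}+8\eta^2(H_{k,s}+V_{k,s}).
\end{equation}
Conditional independence lets us replace $\widetilde X_s$ with $\widetilde Y_s^{k+1}$ in the inner product. Convexity then gives
\[
\E\ip{b_sg_s,\widetilde X_s-X_s}\le\E\big[p_s^{k+1}h_s(\widetilde Y_s^{k+1})\big]-\E[b_sh_s(X_s)].
\]
Expanding around $Y_s^k$, the first term on the right equals
\[
\psi_s^k+\E\big[(p_s^{k+1}-p_s^k)\ip{\gamma_s^k,\widetilde Y_s^{k+1}-Y_s^k}\big]+\E\big[p_s^{k+1}D_{h_s}(\widetilde Y_s^{k+1},Y_s^k)\big].
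\]
The pairing is $\cF_k$-measurable, so $p_s^{k+1}-p_s^k=\pm(\widetilde p_s^{\,k+1}-p_s^k)$ with an $\cF_k$-measurable sign. The middle term is therefore at most $\lambda_s^k$. Both new weights lie in $[p_s^k/2,3p_s^k/2]$, so $p_s^{k+1}\le3\widetilde p_s^{\,k+1}$, and the last term is at most $3d_s^k$. With~\eqref{eq:psi}, inequality~\eqref{eq:incr} becomes
\[
e_{s+1}(a)-e_s(a)\le4\eta\Big(2\sum_{j\ge k}\lambda_s^j+3d_s^k\Big)+8\eta^2(H_{k,s}+V_{k,s}).
\]
The right side is nonnegative, and by Lemma~\ref{lem:var} its sum over $s$ is at most $C\eta B_k$. Lemma~\ref{lem:walsh} and~\eqref{eq:fourier} now prove~\eqref{eq:zeta}. The same proof applies to $\zeta_s':=\E[(-1)^{\chi'(s)}X_s\mid\cF_k,\chi]$.

If $s$ plays a duel with sign $\epsilon_s$, then $p_s^{k+1}-p_s^k=\delta_s\epsilon_s$ with $\delta_s$ measurable for $\cF_k$. Its opponent has weight at most $1-p_s^k$, so $\delta_s^2\le p_s^k(1-p_s^k)$. Moreover,
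\[
\E_k[(p_s^{k+1}-p_s^k)(Y_s^{k+1}-Y_s^k)]=\delta_s\,\E_k[\epsilon_sX_s].
\]
If $s$ is the earlier ticket of its duel, then $\epsilon_s$ is $(-1)^{\chi(s)}$ times a sign determined by $\cF_k$ and $\chi'$. In that case $\|\E_k[\epsilon_sX_s]\|^2\le\E_k\|\zeta_s\|^2$. If $s$ is the later ticket, the same holds with $\zeta_s'$. A ticket that plays no duel contributes nothing. By the Cauchy--Schwarz inequality,
\[
\sum_s\lambda_s^k\le V_k^{1/2}\Big(\sum_s\E\big[\|\zeta_s\|^2+\|\zeta_s'\|^2\big]\Big)^{1/2}\le C\sqrt{m\eta V_kB_k}.\qedhere
\]
\end{proof}

\subsection{Gradient estimate}
Let
\[
\varepsilon:=m^5\eta Q .
\]
We bound $V_k$ and deduce that the error remaining in stage $l$ is proportional to the size of the reserve.

\begin{lemma}\label{lem:grad}
For every move $k$ in stage $l$, we have $B_k\le CT_l\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the maximum of $B_k/T_l$ over all stages $l$ and all moves $k$ in stage $l$. Put $Q':=Q+\beta\Delta$. By Lemma~\ref{lem:var}, $H_k\le4T_lQ'$ throughout stage $l$.

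Let $j\le l$, and write $\gamma_s^{k_l}=\gamma_s^{k_j}+(g_s-\gamma_s^{k_j})-(g_s-\gamma_s^{k_l})$. By (T2), tickets with tick in $I_j$ satisfy $\E_{k_j}b_s=p_s^0$. Hence~\eqref{eq:P} gives
\begin{equation}\label{eq:tail}
\sum_{s:\ \text{tick in }I_j}\E\big[p_s^{k_l}\|\gamma_s^{k_l}\|^2\big]\le3(P_j+H_{k_j}+H_{k_l})\le CT_jQ' .
\end{equation}

We first bound $V_{k_l}$. The tickets of level at least $l$ contribute at most $P_l$. Every other ticket of positive weight is the survivor of its group. For a survivor, (T1) shows that $1-p_s^{k_l}$ is the average of $r_l$ over its window.

Windows contained in $I_l$ have no survivors. For windows disjoint from $I_l$, the average is $2^{-l}$. At most one window is of neither kind, and there the average is at most $2^{-l}+\min\{1,T_l/q\}$. If this window exists, let $j<l$ be the largest index such that $I_j$ contains it. The window lies within the last $(T_l+q)S$ ticks, so $T_j\le2T_{j+1}\le2(T_l+q)$. Applying~\eqref{eq:tail} to $I_0$ and to $I_j$, we find
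\[
V_{k_l}\le P_l+C2^{-l}TQ'+C\min\{1,T_l/q\}(T_l+q)Q'\le CT_lQ' .
\]

Now let $k$ be any move of stage $l$. We have $V_k=\sum_s\E[b_s(1-p_s^k)\|\gamma_s^k\|^2]$. By concavity,
\[
\E_{k_l}[b_s(1-p_s^k)]=\E_{k_l}[p_s^k(1-p_s^k)]\le p_s^{k_l}(1-p_s^{k_l}).
\]
Comparing $\gamma_s^k$ with $\gamma_s^{k_l}$ through $g_s$ as before, we get
\[
V_k\le3(V_{k_l}+H_{k_l}+H_k)\le CT_lQ' .
\]

Each stage has $\cO(m^2)$ moves, and $\sum_{j\ge l}T_j\le4T_l$. Lemma~\ref{lem:bias} therefore gives
\[
\Lambda_k\le Cm^2T_l\sqrt{m\eta Q'\Delta}+C\eta Q .
\]
Thus $\Delta\le C\sqrt{m^5\eta Q'\Delta}+C\eta Q'$, which implies $\Delta\le Cm^5\eta(Q+\beta\Delta)$. The stepsize condition makes $Cm^5\eta\beta\le1/2$, so $\Delta\le C\varepsilon$.
\end{proof}

\subsection{Trajectory comparison}
We first compare the conditional means before and after a stage.

\begin{lemma}\label{lem:jensen}
For $0\le l\le J$, we have $\avg_{I_0}(\Phi_{l+1}-\Phi_l)\le C\varepsilon$. For $l<J$, we also have $\avg_{I_{l+1}}(\Phi_{l+1}-\Phi_l)\le C\varepsilon$.
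\end{lemma}
\begin{proof}
Let $l<J$. A ticket $s$ of level greater than $l$ keeps the weight $p_s^0$ throughout stage $l$. Since $Y_s^k$ is a martingale,
\[
\sum_{k_l\le k<k_{l+1}}d_s^k=p_s^0\big(\E h_s(Y_s^{k_{l+1}})-\E h_s(Y_s^{k_l})\big).
\]
Sum over these tickets, and apply~\eqref{eq:tick} and Lemmas~\ref{lem:var} and~\ref{lem:grad}. This gives
\[
\frac1S\sum_\tau r_{l+1}(\tau)\big(\Phi_{l+1}(\tau)-\Phi_l(\tau)\big)\le B_{k_l}+CT_l\eta Q\le CT_l\varepsilon .
\]
Every summand is nonnegative. Also $r_{l+1}\ge2^{-l-1}$ everywhere, and $r_{l+1}=1$ on $I_{l+1}$. Both claims now follow from~\eqref{eq:Tl}.

For $l=J$, smoothness, Lemma~\ref{lem:var} and $T_J=1$ give, for every $\tau$,
\[
\Phi_{J+1}(\tau)-\Phi_J(\tau)\le\frac\beta2\E\|U_\tau-\E_{k_J}U_\tau\|^2\le\eta\beta B_{k_J}\le C\varepsilon .\qedhere
\]
\end{proof}

Next we compare different times within $I_l$.

\begin{lemma}\label{lem:regret}
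Let $\tau_0\in I_l$, and let $w$ be a bounded $\cF_{k_l}$-measurable point. Then
\begin{equation}\label{eq:regret}
\frac{\E\|x_T-w\|^2}{2\eta}+\frac1S\sum_{\tau\ge\tau_0}\big(\Phi_l(\tau)-\E F(w)\big)\le\frac{\E\|U_{\tau_0}-w\|^2}{2\eta}+CT_l\varepsilon .
\end{equation}
For $w=\E_{k_l}U_{\tau_0}$, the right side is at most $CT_l\varepsilon$.
\end{lemma}
\begin{proof}
By convexity,
\[
\frac{\|X_{s+1}-w\|^2-\|X_s-w\|^2}{2\eta}+b_s\big(h_s(X_s)-h_s(w)\big)\le\frac\eta2\,b_s\|g_s\|^2 .
\]
Take expectations and sum over the tickets with tick at least $\tau_0$. By (T2), they all satisfy $\E_{k_l}b_s=p_s^0$. By (T1), the terms $\E[b_sh_s(w)]$ then sum to $\E F(w)/S$ in each tick. By~\eqref{eq:psi} and~\eqref{eq:tick},
\[
\sum_s\E[b_sh_s(X_s)]\ge\frac1S\sum_{\tau\ge\tau_0}\Phi_l(\tau)-\Lambda_{k_l}-CT_l\eta Q .
\]
Finally, $\frac\eta2\sum_s\E[b_s\|g_s\|^2]\le\eta(P_l+H_{k_l})$. Each error term is at most $CT_l\varepsilon$, by~\eqref{eq:P} and Lemmas~\ref{lem:var} and~\ref{lem:grad}. The same two lemmas give the last claim.
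\end{proof}

\begin{corollary}\label{cor:M}
We have $M\le R^2/(2\eta T)+Cm\varepsilon$ and $\E F(x_T)\le3M+C\varepsilon$.
\end{corollary}
\begin{proof}
Taking $l=0$, the first tick as $\tau_0$, and $w=x^\ast$ in~\eqref{eq:regret} gives $M_0\le R^2/(2\eta T)+C\varepsilon$.

Fix $l<J$, and let $\alpha_j$ be the average of $\Phi_l$ over the last $j$ ticks. Suppose $|I_{l+1}|<j\le|I_l|$, and let $\tau_0$ be the first of these $j$ ticks. Since $j\ge ST_l/2$, Lemma~\ref{lem:regret} with $w=\E_{k_l}U_{\tau_0}$ gives $\alpha_j\le\Phi_l(\tau_0)+C\varepsilon$. From $j\alpha_j=(j-1)\alpha_{j-1}+\Phi_l(\tau_0)$ we obtain
\[
\alpha_{j-1}\le\alpha_j+\frac{C\varepsilon}{j-1}.
\]
Summing over $j$ and using $|I_l|\le2|I_{l+1}|$ yields $\avg_{I_{l+1}}\Phi_l\le M_l+C\varepsilon$. By Lemma~\ref{lem:jensen}, $M_{l+1}\le M_l+C\varepsilon$. That lemma also gives $W\le M_0+C(J+1)\varepsilon$. Since $J+1\le m$, the first claim follows.

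For the second, take $l=J$, any $\tau_0\in I_J$, and $w=\E_{k_J}U_{\tau_0}$. Because $|I_J|=S$ and $\Phi_J\ge0$, inequality~\eqref{eq:regret} gives $\E\|x_T-w\|^2\le2\eta(\Phi_J(\tau_0)+C\varepsilon)$. By~\eqref{eq:self}, $\E F(x_T)\le3\Phi_J(\tau_0)+C\varepsilon$. Average over $\tau_0\in I_J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
By~\eqref{eq:Q},
\[
m\varepsilon=m^6\eta\beta M+m^6\eta\sigma_\ast^2+\frac{R^2}{\eta T}.
\]
Insert this in the first bound of Corollary~\ref{cor:M}. For small enough $c$, the term $Cm^6\eta\beta M$ is at most $M/2$ and can be absorbed. Hence
\[
M+m\varepsilon\le C\left[\frac{R^2}{\eta T}+m^6\eta\sigma_\ast^2\right].
\]
The second bound of Corollary~\ref{cor:M} now gives~\eqref{eq:main} for the ideal process.

If $q=1$, step $t$ is the only step in the $t$-th window. Thus $U_\tau\in\{x_{t-1},x_t\}$ for every tick $\tau$ of that window. By~\eqref{eq:self},
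\[
\frac1T\sum_{t=1}^T\E F(x_t)\le2W+\frac{\beta\eta^2}T\sum_s\E[b_s\|g_s\|^2]\le2W+\frac{2\beta\eta^2}T(P_0+H_0)\le2M+C\varepsilon .
\]

It remains to pass to the actual sampling rule. By Lemma~\ref{lem:round}, its output differs from the ideal one with probability at most $2^{-5m}$. Along any sequence of $T$ indices, $F(x_t)\le\eta\Gamma^2$. By~\eqref{eq:crude}, each $\E F(x_t)$ therefore changes by at most $C\eta Q\le C\varepsilon$. The other claims of the theorem are part of Lemma~\ref{lem:round}.\qed

\section{Lower bounds}\label{sec:lower}
The hard problem records the order of the data in the iterate. A second term vanishes at every state where its gradient is evaluated and is large at the final state. The idea of a convex loss that is flat only where it is sampled comes from \citet{Feldman}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a permutation $\pi$, define $v^\pi\in\R^n$ as follows. The entry $v^\pi_{\pi(j)}$ is $0$ for $j\le n/2$, is $1$ for $n/2<j\le3n/4$, and is $-1$ for $j>3n/4$. Call a table \emph{separated} if
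\begin{equation}\label{eq:sep}
\sum_{j\le t}v^\pi_{\pi'(j)}\le\frac n{200}\qquad\text{for all $t\le n$ and all distinct entries $\pi,\pi'$.}
\end{equation}
A sum of at most $n$ draws without replacement from a mean-zero population in $[-1,1]$ exceeds $u$ with probability at most $e^{-u^2/(2n)}$ \citep{Hoeffding}. So a random table is separated with probability at least $1-4^\kappa ne^{-n/80000}$. We show that every separated table has the property in (i).

Suppose first that $\eta\le n^{-1/2}$. Take $f(x;i)=x^2/(4\sqrt n)$ on $\R$ and $x_0=1$. Then $x_n\ge1-\eta\sqrt n/2\ge1/2$, so $F(x_n)\ge1/(16\sqrt n)$.

Now suppose that $\eta>n^{-1/2}$, and put
\[
\gamma:=(\eta n)^{-1/2}\le1,\qquad \alpha:=\frac{\eta\gamma}4,\qquad \theta:=1-\frac1{4n},\qquad w_t^\pi:=\alpha\sum_{j\le t}\theta^{j-1}\mathbf e_{\pi(j)},
\]
where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. Let $\mathcal C_i$ be the convex hull of $0$ and all points $w_{t-1}^\pi$ with $\pi$ in the table and $\pi(t)=i$. For $x=(y,w)\in\R\times\R^n$, define
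\[
f(x;i):=\tfrac18(w_i-\gamma y)^2+\tfrac14\dist(w,\mathcal C_i)^2,\qquad x_0:=(1,0).
\]
Both terms are convex and $\frac12$-smooth, and both vanish at $x^\ast=0$.

By induction, SGD along an entry $\pi$ of the table satisfies $x_t=(\theta^t,w_t^\pi)$. Indeed, at step $t$ the second term has zero gradient, because $w_{t-1}^\pi\in\mathcal C_{\pi(t)}$. The first term changes the coordinate $w_{\pi(t)}$ from $0$ to $\alpha y$ and multiplies $y$ by $\theta$.

Since $\theta^n\ge3/4$ and $\theta^{n/4}\le e^{-1/16}$,
\[
\ip{v^\pi,w_n^\pi}=\alpha(1-\theta^{n/4})\sum_{n/2<j\le3n/4}\theta^{j-1}\ge\frac{\alpha n}{100}.
\]
Let $i=\pi(t)$ with $t\le n/2$. Then $\ip{v^\pi,w_{t-1}^\pi}=0$. For every other entry $\pi'$ and every $t'$, summation by parts and~\eqref{eq:sep} give $\ip{v^\pi,w_{t'}^{\pi'}}\le\alpha n/200$. Thus $\ip{v^\pi,\cdot\,}\le\alpha n/200$ on $\mathcal C_i$, and $\dist(w_n^\pi,\mathcal C_i)\ge\alpha\sqrt n/200$. This holds for half of the indices, so
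\[
F(x_n)\ge c\alpha^2n=\frac{c\eta}{16}\ge\frac{c}{16\sqrt n}.
\]
This proves (i).

For (ii), some permutation is output with probability at least $2^{-\kappa}$. The table consisting of that permutation alone is separated. Apply the construction above to this table and use $F\ge0$.
\end{proof}

\section{Conclusion}\label{sec:conc}
On smooth convex losses, a seed of polylogarithmic length gives SGD the last-iterate rate of fully random sampling, up to logarithmic factors and in every dimension. This holds with or without replacement. Our proof requires $\eta\beta\le c/\log^6(nT)$, so it does not cover the greedy stepsize $\eta=1/\beta$ treated by \citet{SK} and \citet{ZZ}. We do not know whether a short seed suffices there. It is also open whether $\cO(\log(nT))$ bits are enough, and whether a single rule with a short seed can give the last-iterate bound at all times $t\le T$.

\end{document}
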